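# The Price of Linear Contexts in Nonstochastic Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much harder does a combinatorial bandit problem become when its losses depend linearly on a $d$-dimensional context? Orthogonal contexts multiply the regret by $O(\sqrt d)$, and the known worst-case rates show the same factor. We prove that under full-bandit feedback this rule fails for individual action sets, already for $d=2$, and we find the law that replaces it. If an action set has rank $n$, actions of size at most $m$, and context-free minimax regret at most $\rho\sqrt T$ with $\rho\ge m$, then its contextual regret is $\widetilde O(\sqrt{dnm\rho T})$, up to a lower-order term. This bound is optimal for binary actions whenever $n^{1/3}\le\rho/m\le n$, and for weighted actions whenever $1\le\rho/m\le n$. Up to logarithms, the price of contexts is therefore $\sqrt d\,n^{1/2}$ for weighted actions and $\sqrt d\,n^{1/4}$ for weighted actions of equal size.

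## 1 INTRODUCTION

Combinatorial bandits let a learner choose among structured actions such as slates or routes. Contextual bandits let the choice depend on side information. Zierahn et al. (2023), building on Neu and Olkhovskaya (2020), combined the two under adversarial losses that are bilinear in the action and in an i.i.d. context from $\mathbb R^d$. The basic question about this model is what the contexts cost.

The existing results suggest a simple answer. For binary actions with at most $m$ ones among $K$ coordinates, the worst-case full-bandit regret without contexts is $\widetilde\Theta(m^{3/2}\sqrt{KT})$ (Audibert et al., 2014; Cohen et al., 2017). With contexts, Zierahn et al. obtain $\sqrt d$ times this rate, apart from a term involving the context covariance. Their lower bounds, proved for a restricted class of algorithms, use the $d$ basis vectors as contexts. Such contexts split the problem into $d$ unrelated games, so any action set with context-free regret $\rho\sqrt T$ has regret $O(\rho\sqrt{dT})$ on them. One might expect the same for all contexts.

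This expectation is false. Writing $n$ for the rank of the action set, we show that the correct general bound is

$$\widetilde O\Big(\sqrt{dT}\cdot\sqrt{\rho\cdot nm}\Big). \tag{1}$$

So $\rho$ is replaced by its geometric mean with $nm$, which is essentially the largest context-free coefficient at rank $n$. Theorem 7 proves (1) for every action set and context distribution. Theorem 8 gives matching lower bounds for all algorithms, every $d\ge2$, and all horizons above a polynomial threshold. Up to logarithms, the results are as follows.

| Action sets | (1) is attained when | Worst ratio of regret to $\rho\sqrt{dT}$ |
|---|---|---|
| in $[0,1]^K$ | $1\le\rho/m\le n$ | $n^{1/2}$ |
| in $[0,1]^K$, equal sizes | $n^{1/2}\le\rho/m\le n$ | $n^{1/4}$ |
| in $\{0,1\}^K$ | $n^{1/3}\le\rho/m\le n$ | between $n^{1/3}$ and $n^{1/2}$ |

In particular, no method can turn context-free algorithms into contextual ones on the same action set while losing only a factor that depends on $d$ and logarithms.

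The lower bounds have a simple cause. Without contexts, a learner who hesitates between groups of actions may be able to play a compromise that costs nothing on average and is very informative. A context can reveal which group is right. The compromise is then strictly suboptimal, and each group must be learned separately. Contexts on a single line can select arbitrarily many groups.

The upper bound must cope with the fact that $\rho$ controls only the trace of a certain matrix, whereas the tensor estimator of Zierahn et al. needs its largest eigenvalue to be small. We use that estimator on the small eigenvalues and a policy-based estimator on the few large ones.

The closest upper bounds treat the problem as a linear contextual bandit of dimension $dn$. The method of Dai et al. (2023) gives $\widetilde O(m\sqrt{dnT\ln|\mathcal A|})$ with a context simulator, and Liu et al. (2023) obtain $\sqrt T$ regret without one. These bounds see the action set only through its size parameters. Bound (1) has $\rho/m$ in place of $\ln|\mathcal A|$, and either can be smaller. Hanna et al. (2023) and van Erven et al. (2025) reduce contextual problems to context-free ones, but on a different action set of averaged features. Wen et al. (2024) found a related effect for feedback graphs with cross-learning, where many contexts change the governing graph parameter.

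Section 2 fixes the model. Section 3 extracts a regularizer from the context-free game, and Section 4 uses it to prove (1). Section 5 contains the lower bounds. Complete proofs are in the appendices.

## 2 PRELIMINARIES

Let $\mathcal A\subset[0,1]^K$ be finite, with at least two elements. The *size* of an action $a$ is $\|a\|_1$. Put $m=\max_a\|a\|_1$, $U=\operatorname{span}\mathcal A$ and $n=\dim U$. The learner knows a boundedly supported distribution $\mathcal D$ on $\mathbb R^d$. Round $t$ has three steps:

1. Knowing the past contexts and actions, the adversary chooses $\Theta_t\in\mathbb R^{d\times K}$ with $\|\Theta_t^\top x\|_\infty\le1$ for $\mathcal D$-almost every $x$.
2. The learner sees a fresh context $X_t\sim\mathcal D$ and selects $A_t\in\mathcal A$.
3. The learner pays $X_t^\top\Theta_tA_t$ and observes only this number.

The regret, with the supremum over all policies $\pi:\mathbb R^d\to\mathcal A$, is

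$$\mathcal R_T=\sup_\pi\mathbb E\sum_{t=1}^TX_t^\top\Theta_t\big(A_t-\pi(X_t)\big).$$

Let $\mathfrak R_d(T)$ be the minimax regret, maximized over $\mathcal D$. Let $\mathfrak R_0(T)$ be the minimax regret of the *context-free* game, in which $X_t\equiv1$ and the loss vectors are $\ell_t\in[-1,1]^K$. Define

$$\rho=\sup_{T\ge1}\mathfrak R_0(T)/\sqrt T\in(0,\infty).$$

**Additional notation.** The letters $C,c$ denote positive absolute constants. We write $\|v\|_Q^2=v^\top Qv$, use $\operatorname{ri}$ for the relative interior, and let $B_f$ be the Bregman divergence of $f$. Set $\phi(a)=a/\|a\|_1$, with $\phi(0)=0$. For a distribution $p$ on $\mathcal A$, let

$$Q(p)=\mathbb E_{a\sim p}[\phi(a)\phi(a)^\top],$$

viewed as an operator on $U$. Let $\theta_tx$ be the orthogonal projection of $\Theta_t^\top x$ onto $U$. The feedback is then equivalent to $y_t=\langle\phi(A_t),\theta_tX_t\rangle\in[-1,1]$. After restricting to the span of the contexts and changing coordinates, we assume $\mathbb E[XX^\top]=I$.

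Let $p_0$ be the average of the uniform distribution and a Kiefer–Wolfowitz design for $\phi(\mathcal A)$ (Lattimore and Szepesvári, 2020, Theorem 21.1). With $Q_0=Q(p_0)$, every action satisfies

$$p_0(a)\ge\frac1{2|\mathcal A|},\qquad\|\phi(a)\|^2_{Q_0^{-1}}\le2n.$$

Write $\bar a$ for the mean of $p_0$, and put $P=\operatorname{conv}\mathcal A$ and $P_\gamma=(1-\gamma)P+\gamma\bar a$.

**Regret decomposition.** Following Neu and Olkhovskaya (2020), we evaluate policies on an independent context $X\sim\mathcal D$. Put

$$\pi^\gamma=(1-\gamma)\pi+\gamma\bar a,\qquad L_t(\pi)=\mathbb E_X\langle\pi^\gamma(X),\theta_tX\rangle.$$

A standard covering argument leaves finitely many policies.

**Lemma 1.** *There is a set $\Pi$ of at most $(3T)^{dn}$ policies such that*

$$\mathcal R_T\le\max_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\big(\langle A_t,\theta_tX_t\rangle-L_t(\pi)\big)+2\gamma mT+2m.$$

A form of outlier removal (Dunagan and Vempala, 2004) makes our bound uniform over $\mathcal D$.

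**Lemma 2.** *Let $\delta=1/(2dn^2T^2)$ and $\lambda=dn\ln(1+1/\delta)$. There is a set $S$ with $\mathcal D(S)\ge1-1/n$ such that $\Sigma_S=\mathbb E[\mathbb 1_S(X)XX^\top]+\delta I$ satisfies $\|x\|^2_{\Sigma_S^{-1}}\le\lambda$ for all $x\in S$.*

## 3 CONTEXT-FREE SETTING

All we know about $\mathcal A$ is that some algorithm has small regret on it. This section turns that fact into a regularizer. Srebro et al. (2011) took such a step under full information, and Lattimore and György (2021) passed from information ratios to mirror descent.

Let $U_0=\operatorname{span}(\mathcal A-\mathcal A)$. For a positive definite operator $G$ on $U_0$, let $G^+$ be its inverse, extended by zero to the orthogonal complement in $U$. For $\mu\in\operatorname{ri}P$, define

$$\Lambda(\mu,G)=\inf\big\{\operatorname{tr}\big(G^+Q(p)^{-1}\big):p\text{ has full support and mean }\mu\big\}.$$

This is the usual variance term of a bandit algorithm whose regularizer has Hessian $G$ at $\mu$.

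**Lemma 3.** *For each $\gamma\in(0,1/2]$ there is a smooth convex function $F:\operatorname{ri}P_{\gamma/2}\to[-2,0]$ with positive definite Hessian and $\Lambda(\mu,\nabla^2F(\mu))\le64\pi^2\rho^2$ everywhere.*

The Hessian of $F$ may change arbitrarily fast, so Lemma 3 says nothing about steps of a given length. The next lemma allows steps of inverse-polynomial length.

**Lemma 4.** *Let $1/T\le\gamma\le1/2$, $D=n\ln(4|\mathcal A|T)$ and $\tau=c/(n^{3/2}D^2)$. There is a smooth convex function $\Phi$ whose oscillation on $P_\gamma$ is at most $5$, with the following property. For every $\mu\in P_\gamma$ there are a matrix $H_\mu\succeq0$ and a full-support distribution $p_\mu$ with mean $\mu$ such that*

$$\operatorname{tr}\big(H_\mu Q(p_\mu)^{-1}\big)\le C\rho^2, \tag{2}$$

*and, for all $\mu'\in P_\gamma$ and all $v\in U$ with $m\|v\|_{Q(p_\mu)}\le\tau$,*

$$\langle v,\mu-\mu'\rangle-B_\Phi(\mu',\mu)\le\tfrac12\|v\|^2_{H_\mu}. \tag{3}$$

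## 4 CONTEXTUAL SETTING

Our algorithm runs Follow The Regularized Leader (FTRL) over distributions $q$ on $\Pi$. With $b=dn\ln(3T)$ and $\bar\rho=\rho+m$, its parameters are

$$r=\Big\lceil\frac{\bar\rho}m\Big\rceil,\quad\eta=\frac1m\sqrt{\frac b{rT}},\quad\beta=\frac1{\bar\rho}\sqrt{\frac r{dnT}},\quad\gamma=\frac{4nb+16n^2\lambda/\tau^2}T. \tag{4}$$

Assume for now that $\gamma\le1/2$. Let $\mu_q(x)=\sum_\pi q(\pi)\pi^\gamma(x)$. The regularizer is

$$\varphi(q)=\frac1\eta\sum_\pi q(\pi)\ln q(\pi)+\frac1\beta\,\mathbb E_X\Phi(\mu_q(X)).$$

Given the current distribution $q_t$, write $\mu_t=\mu_{q_t}$. At context $x$ we sample from

$$p_t(a|x)=\tfrac12p_{\mu_t(x)}(a)+\tfrac{1-\gamma}2\,q_t\{\pi:\pi(x)=a\}+\tfrac\gamma2p_0(a), \tag{5}$$

which has mean $\mu_t(x)$. Abbreviate $Q_x=Q(p_t(\cdot|x))$ and $H_x=H_{\mu_t(x)}$.

**Tensor estimator.** Regard linear maps $\theta:\mathbb R^d\to U$ as vectors, so that $xx^\top\otimes Q$ has quadratic form $\|\theta x\|_Q^2$. We use the following version of the estimator of Zierahn et al. (2023):

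$$\Psi_t=\mathbb E_X\big[\mathbb 1_S(X)\,XX^\top\otimes Q_X\big]+\tfrac{\delta\gamma}2I\otimes Q_0,\qquad\widehat\theta_t=\mathbb 1_S(X_t)\,y_t\,\Psi_t^{-1}\big(\phi(A_t)X_t^\top\big).$$

**Splitting the loss.** Let $\kappa(x)=\operatorname{tr}\big((xx^\top\otimes Q_x)\Psi_t^{-1}\big)$. Call $x$ *regular* if $x\in S$ and $\kappa(x)\le dn^2$. For regular $x$, let $E_x$ be the orthogonal projection onto the top $\min(r,n)$ eigenvectors of $Q_x^{-1/2}H_xQ_x^{-1/2}$. Otherwise let $E_x=I$. Put $W_x=Q_x^{-1/2}E_xQ_x^{1/2}$.

We estimate $(I-W_x)\theta_tx$ at all contexts simultaneously by

$$v_t(x)=(I-W_x)\widehat\theta_tx.$$

The remainder $W_x\theta_tx$ is estimated only at the observed context, as in Exp4 (Auer et al., 2002; Liu et al., 2023):

$$\widehat\ell_t(\pi)=y_t\big\langle\pi^\gamma(X_t),W_{X_t}Q_{X_t}^{-1}\phi(A_t)\big\rangle,\qquad\sigma_t(\pi)=\mathbb E_X\big\|E_XQ_X^{-1/2}\pi^\gamma(X)\big\|_2^2.$$

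Clip $\widehat\ell_t(\pi)$ to $[-1/\eta,1/\eta]$, subtract the variance bonus $\eta\sigma_t(\pi)$ in the manner of Exp3.P, and call the result $\widetilde\ell_t(\pi)$. The full estimate is

$$g_t(\pi)=\mathbb E_X\langle\pi^\gamma(X),v_t(X)\rangle+\widetilde\ell_t(\pi). \tag{6}$$

> **Algorithm 1** Split-FTRL
>
> **Require:** $\Pi$, $S$, $\Phi$ and the parameters (4). For $t=1,\dots,T$:
>
> 1. Set $q_t=\arg\min_q\sum_{s<t}\langle q,g_s\rangle+\varphi(q)$.
> 2. Observe $X_t$ and play $A_t$ drawn from (5).
> 3. Observe $y_t$ and form $g_t$ by (6).

Below, $\mathbb E_t$ conditions on the past and on $\Theta_t$. The two parts of the estimator have opposite dependence on $r$.

**Lemma 5.** *For all $x$ we have $m\beta\|v_t(x)\|_{Q(p_{\mu_t(x)})}\le\tau$. Moreover, for all $\pi\in\Pi$,*

$$\big|\mathbb E_t\mathbb E_X\langle\pi^\gamma(X),v_t(X)-(I-W_X)\theta_tX\rangle\big|\le\frac mT,\qquad\mathbb E_t\mathbb E_X\|v_t(X)\|^2_{H_X}\le\frac{C\rho^2dn}r.$$

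**Lemma 6.** *For all $\pi\in\Pi$ we have $|\eta\widetilde\ell_t(\pi)|\le2$, $\mathbb E_t\widetilde\ell_t(\pi)^2\le4\sigma_t(\pi)$ and*

$$0\le\mathbb E_X\langle\pi^\gamma(X),W_X\theta_tX\rangle-\mathbb E_t\widetilde\ell_t(\pi)\le2\eta\sigma_t(\pi).$$

*In addition, $\langle q_t,\sigma_t\rangle\le2m^2(r+2)$.*

The first part costs about $\rho\sqrt{dnT/r}$ and the second about $m\sqrt{dnrT}$. Balancing them gives the geometric mean.

**Theorem 7.** *For every action set, every $d\ge1$ and every $T\ge2$,*

$$\mathfrak R_d(T)\le C\sqrt{dnm(\rho+m)T\ln T}+m\cdot\operatorname{poly}(d,n,\ln|\mathcal A|,\ln T).$$

**Computational efficiency.** Theorem 7 is a statistical result. The set $\Pi$ is exponentially large, and we give no efficient construction of $\Phi$.

## 5 LOWER BOUNDS

**Theorem 8.** *For all integers $N\ge2$ and $k\ge1$ there are action sets of rank $n=\Theta(Nk)$ of each of the following kinds:*

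*(a) binary, with $\rho\le Cm\big(k+\sqrt{N\ln N}\big)$;*

*(b) contained in $[0,1]^K$, with $\rho\le Cm\sqrt{k(k+\ln N)}$;*

*(c) contained in $[0,1]^K$ and of equal sizes, with $\rho\le Cm\big(k+\sqrt{n\ln n}\big)$.*

*For every $d\ge2$ and $T\ge(dNk)^C$, each of them satisfies*

$$\mathfrak R_d(T)\ge c\,mk\sqrt{dNT},$$

*even when the matrices $\Theta_t$ are i.i.d.*

The lower bound has order $\sqrt{dnm(mk)T}$, so it matches Theorem 7 whenever $\rho=\widetilde O(mk)$. This gives the three ranges in the introduction.

**The construction.** We describe (a) and (b) here and (c) in Appendix D. Take $N$ disjoint blocks of $k+1$ coordinates. For $s\in\{0,1\}^k$, let $b_{i,s}$ equal $(1,s)$ on block $i$ and zero elsewhere. Let $M=\lceil k\sqrt N\rceil$. On additional coordinates, define heavy vectors $h_1,\dots,h_N$:

- In (a), they are the indicators of $N$ disjoint sets of $M$ coordinates.
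- In (b), $h_i=\frac12\big(\mathbf 1_M,\frac iN\mathbf 1_M,\frac{i^2}{N^2}\mathbf 1_M\big)$.

The action set consists of the *cubes* $\mathcal C_i=\{h_i+b_{i,s}:s\in\{0,1\}^k\}$ and, for $i\ne j$, the *heavy* actions $h_i+h_j$ and the *light* actions $b_{i,s}+b_{j,s'}$. The key identity is

$$(h_i+b_{i,s})+(h_j+b_{j,s'})=(h_i+h_j)+(b_{i,s}+b_{j,s'}). \tag{7}$$

It lets a learner who hesitates between two cubes play light actions, whose feedback has little noise, without changing the mean action. Contexts remove this option, as the next lemma shows.

**Lemma 9.** *Suppose $m\ge1$, $0\notin\mathcal A$, and $\mathcal A$ contains $N\ge2$ disjoint sets $\mathcal C_i=\{a_{i,s}:s\in\{0,1\}^k\}$ of actions of size at least $m/6$. Suppose that for some $\Delta\in(0,1]$ and vectors $u_0,u_1,f_{i,j}\in\mathbb R^K$:*

*(i) For each $i\in[N]$ we have $\|u_0+iu_1\|_\infty\le1/4$. Under this loss vector, the actions of $\mathcal C_i$ tie and all others are worse by at least $\Delta$.*

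*(ii) We have $\langle a_{i',s},f_{i,j}\rangle=\mathbb 1[i=i']s_j$ and $\|f_{i,j}\|_\infty\le1/\Delta$.*

*Then $\mathfrak R_d(T)\ge cmk\sqrt{dNT}$ for all $d\ge2$ and $T\ge(dNkm/\Delta)^C$.*

To bound $\rho$ we use a two-level form of the information-ratio method (Russo and Van Roy, 2016; Bubeck et al., 2015). Here $Q^+$ is the pseudoinverse.

**Lemma 10.** *Fix a labelling $Z:\mathcal A\to\mathcal Z$. For $a^*\sim\nu$, let $\xi_1=\mathbb E[a^*|Z(a^*)]$ and $\xi_2=a^*-\xi_1$. Suppose every $\nu$ admits a distribution $p\ge\nu/2$ with the same mean such that $\mathbb E\|\xi_l\|^2_{Q(p)^+}\le V_l$ for $l=1,2$. Then*

$$\rho\le\sqrt{2V_1\ln|\mathcal Z|}+\sqrt{2V_2\ln|\mathcal A|}.$$

Finally, $\rho$ cannot be too small.

**Lemma 11.** *If $n\ge32$, then $\rho\ge cm$. If in addition all sizes are at least $m/2$, then $\rho\ge cm\sqrt n$.*

**Corollary 12.** *Let $n\ge32$ and $T\ge\operatorname{poly}(d,n,\ln|\mathcal A|)$. Then*

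$$\mathfrak R_d(T)\le Cn^\alpha\rho\sqrt{dT\ln T},$$

*with $\alpha=1/2$ in general and $\alpha=1/4$ for equal sizes. For every $d\ge2$, neither exponent can be lowered. For binary actions, no exponent below $1/3$ is valid.*

*Proof.* The upper bounds follow from Theorem 7 and Lemma 11. For the lower bounds, take a polynomial horizon in Theorem 8, with $k=1$ in (b), $k=N$ in (c), and $N=k^2$ in (a). ∎

In the last example $m=\Theta(k^2)$ and $K=\Theta(k^4)$. So in the binary model of Zierahn et al., two-dimensional contexts can multiply the regret by $\widetilde\Omega(\sqrt m)$. In (b) with $k=1$, they raise it from $O(m\sqrt{T\ln n})$ to $\Omega(m\sqrt{nT})$.

## 6 DISCUSSION

For binary actions with $\rho/m\ll n^{1/3}$, we do not know whether (1) is attained. The exact binary exponent in Corollary 12 therefore remains between $1/3$ and $1/2$. We also have no separation for sets that are both binary and of equal sizes.

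Theorem 7 uses knowledge of $\mathcal D$, and it needs $\rho$ to be valid at all horizons against nonoblivious adversaries. Weakening these requirements is open, as is the analogous question for semi-bandit feedback.

## A DETAILS OF SECTION 2 (PRELIMINARIES)

**Proof of Lemma 1.** The map $\theta\mapsto\mathbb E\max_a|\langle a,\theta X\rangle|$ is a norm on a space of dimension $dn$. Its ball of radius $m$ has an $(m/T)$-net of size at most $(3T)^{dn}$. For each net point $\theta$, include in $\Pi$ a policy $x\mapsto\arg\min_a\langle a,\theta x\rangle$.

Since $X_t$ is independent of $\theta_t$, a policy $\pi$ has expected total loss $T\,\mathbb E\langle\pi(X),\bar\theta X\rangle$, where $\bar\theta=\frac1T\sum_t\mathbb E\theta_t$ lies in the ball. The policy of the net point nearest to $\bar\theta$ is within $2m$ of the best total loss. Passing from $\pi$ to $\pi^\gamma$ costs at most $2\gamma mT$. ∎

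**Proof of Lemma 2.** Over positive definite matrices $Y$, the function

$$f(Y)=\mathbb E\min(\|X\|_Y^2,\lambda)+\delta\operatorname{tr}Y-\ln\det Y$$

is coercive, so it has a minimizer $Y_*$. Let $S=\{x:\|x\|^2_{Y_*}\le\lambda\}$. Then

$$f(Y)\le\operatorname{tr}(Y\Sigma_S)+\lambda\mathcal D(S^c)-\ln\det Y,$$

with equality at $Y_*$. Hence $Y_*$ also minimizes the right side, so $Y_*=\Sigma_S^{-1}$. Finally,

$$d+\lambda\mathcal D(S^c)+d\ln\delta\le f(Y_*)\le f\big(I/(1+\delta)\big)\le d+d\ln(1+\delta),$$

which gives $\mathcal D(S^c)\le1/n$. ∎

## B DETAILS OF SECTION 3 (CONTEXT-FREE SETTING)

We use two properties of $\Lambda$.

**(Λ1)** It is jointly convex. In $G$, it is nonincreasing and homogeneous of degree $-1$.

For convexity, write $\operatorname{tr}(G^+Q^{-1})=\iota^\top(G^{-1}\otimes Q^{-1})\iota$, where $\iota$ is the vectorized inclusion $U_0\to U$. The map $(G,Q)\mapsto G^{-1}\otimes Q^{-1}$ is convex (Ando, 1979). Indeed, after a congruence taking $(G,Q)$ to $(I,I)$, its second derivative in direction $(G',Q')$ is $2(G'^2\otimes I+G'\otimes Q'+I\otimes Q'^2)\succeq0$. Minimizing over $p$ under a linear constraint preserves convexity.

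**(Λ2)** If $2\mu-\mu'\in P$, then $\Lambda(\mu,G)\le2\Lambda(\mu',G)$.

To see this, average a design with mean $\mu'$ and any distribution with mean $2\mu-\mu'$.

From now on, $\zeta$ has density $\chi(z)=2\cos^2(\pi z)$ on $[-\frac12,\frac12]$. The function $\sqrt\chi$ is Lipschitz on $\mathbb R$, and $\int\chi'^2/\chi=4\pi^2$. As in Cohen et al. (2017), we add the same noise to every coordinate. Adding $\zeta\mathbf 1$ to the loss vector adds $\zeta$ to the feedback $y_t$ of any nonzero action.

### Proof of Lemma 3

Let $\mathcal P$ be the simplex of distributions on $\mathcal A$, and let $\mathsf T$ be its tangent space. Write $\mathsf A\nu=\sum_a\nu_aa$.

*Step 1: a value function.* A *scenario* assigns to each comparator $a^*\in\mathcal A$ a randomized context-free adversary. This adversary may stop the game before any round, and its number of rounds $T'$ is bounded. For $\varepsilon>0$ and $\nu\in\mathcal P$, define

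$$V_\varepsilon(\nu)=\sup_{\text{scenario}}\ \inf_{\text{learner}}\ \mathbb E_{a^*\sim\nu}\Big[\sum_{t\le T'}\langle A_t-a^*,\ell_t\rangle-4\rho^2\varepsilon T'\Big].$$

Stopping at once shows $V_\varepsilon\ge0$. Mixing scenarios shows that $V_\varepsilon$ is concave.

Consider the learner that, at each round $2^j$, starts a fresh algorithm with regret at most $1.1\rho2^{j/2}$ over $2^j$ rounds. Condition on $a^*$ and on everything before an epoch, and pad the losses with zeros after stopping. The guarantee then applies to that epoch. The total expected regret is at most

$$1.1\rho\sum_j2^{j/2}\,\mathbb P(T'\ge2^j)\le4\rho\,\mathbb E\sqrt{T'}.$$

Since $4\rho\sqrt{T'}-4\rho^2\varepsilon T'\le1/\varepsilon$, the convex functions $F_\varepsilon=-\varepsilon V_\varepsilon$ take values in $[-1,0]$. Along some sequence $\varepsilon\to0$, they converge locally uniformly on $\operatorname{ri}\mathcal P$ to a convex function $F_0$. By Alexandrov's theorem, $F_0$ has a second-order expansion at almost every $\nu_0$, with Hessian $\mathsf G(\nu_0)\succeq0$ on $\mathsf T$.

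*Step 2: one round of play.* We use a test function, as in Barles and Souganidis (1991). Fix such a point $\nu_0$ and a number $\delta_1>0$. Let $f$ be the second-order Taylor polynomial of $F_0$ at $\nu_0$, plus $\delta_1\|\nu-\nu_0\|^2+R\|\nu-\nu_0\|^4$.

On a small closed ball around $\nu_0$, the difference $F_0-f$ has a strict maximum of $0$ at $\nu_0$. Choose $R$ so large that $f\ge1$ outside this ball. For small $\varepsilon$, the function $F_\varepsilon-f$ then has a global maximum at a point $\nu=\nu_\varepsilon$, and $\nu_\varepsilon\to\nu_0$.

Fix $w\in U$ and a linear map $J:U\to\mathsf T$. Write $(Jv)_a=\langle J_a,v\rangle$ with $J_a\in U$, so that $\sum_aJ_a=0$. In the first round, let the adversary use

$$\ell_1=\varepsilon w-\varepsilon J_{a^*}/\nu_{a^*}+\zeta\mathbf 1,$$

which is admissible for small $\varepsilon$. Playing $a$ has expected regret $\varepsilon\langle a-\mathsf A\nu,w\rangle+\varepsilon\operatorname{tr}(\mathsf AJ)$.

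Let $\nu'$ be the posterior of $a^*$ after this round. The adversary can compute $\nu'$ and continue with a scenario that is nearly optimal for it. This choice can be made measurably and with bounded horizon. Indeed, each scenario's value is continuous in the prior, so countably many scenarios realize the supremum everywhere, and finitely many realize $\mathbb EV_\varepsilon(\nu')$ up to any error. Therefore

$$\min_a\Big\{\langle a-\mathsf A\nu,w\rangle+\operatorname{tr}(\mathsf AJ)-\varepsilon^{-2}\big(\mathbb E_aF_\varepsilon(\nu')-F_\varepsilon(\nu)\big)\Big\}\le4\rho^2. \tag{8}$$

By the choice of $\nu$, and since $\mathbb E_a\nu'=\nu$, we have $\mathbb E_aF_\varepsilon(\nu')-F_\varepsilon(\nu)\le\mathbb E_aB_f(\nu',\nu)$.

For $a\ne0$, put $t_{a'}=(J\phi(a))_{a'}/\nu_{a'}$. The feedback is equivalent to $Y=\zeta-\varepsilon t_{a^*}$. Its density and the resulting posterior are

$$\bar\chi(y)=\sum_{a'}\nu_{a'}\chi(y+\varepsilon t_{a'}),\qquad\nu'_{a'}(y)=\frac{\nu_{a'}\chi(y+\varepsilon t_{a'})}{\bar\chi(y)}.$$

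Because $\sqrt\chi$ is Lipschitz and the entries of $\nu$ stay bounded below, $\bar\chi\|\nu'-\nu\|^2/\varepsilon^2$ is uniformly bounded, with bounded support. For $|y|<1/2$, the vector $(\nu'-\nu)/\varepsilon$ tends to $J\phi(a)\chi'(y)/\chi(y)$. For $|y|>1/2$, eventually $\bar\chi(y)=0$. Dominated convergence gives

$$\varepsilon^{-2}\,\mathbb E_aB_f(\nu',\nu)\to2\pi^2\|J\phi(a)\|^2_{\nabla^2f(\nu_0)}.$$

This is also true, trivially, for $a=0$. Letting $\varepsilon\to0$ and then $\delta_1\to0$ in (8), we obtain for all $w$ and $J$

$$\min_a\Big\{\langle a-\mathsf A\nu_0,w\rangle+\operatorname{tr}(\mathsf AJ)-2\pi^2\|J\phi(a)\|^2_{\mathsf G(\nu_0)}\Big\}\le4\rho^2. \tag{9}$$

*Step 3: a design.* The expression in (9) is concave in $(w,J)$. By Sion's minimax theorem, there is a single distribution $p$ under which its average is at most $4\rho^2$ for all $(w,J)$. As $w$ is arbitrary, $\mathsf Ap=\mathsf A\nu_0$. Replace $p$ by $(p+\nu_0)/2$, which has full support and the same mean. For every positive definite $\mathsf G\succeq\mathsf G(\nu_0)$ and every $J$,

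$$\operatorname{tr}(\mathsf AJ)-4\pi^2\,\mathbb E_p\|J\phi(a)\|^2_{\mathsf G}\le4\rho^2.$$

Define $\overline{\mathsf G}$ on $U_0$ by $\|\xi\|^2_{\overline{\mathsf G}}=\min\{\|h\|^2_{\mathsf G}:h\in\mathsf T,\ \mathsf Ah=\xi\}$. The minimizer is linear in $\xi$. Let $Jv$ be the minimizer for $\xi=\overline{\mathsf G}^{\,+}Q(p)^{-1}v/(8\pi^2)$. The left side above becomes $\operatorname{tr}(\overline{\mathsf G}^{\,+}Q(p)^{-1})/(16\pi^2)$, so

$$\Lambda(\mathsf A\nu_0,\overline{\mathsf G})\le64\pi^2\rho^2. \tag{10}$$

*Step 4: smoothing and projecting.* Put $\omega_a=\nu_a-\gamma p_0(a)/2$ and $\mathcal P'=\{\nu\in\mathcal P:\omega\ge0\}$, so that $\mathsf A\mathcal P'=P_{\gamma/2}$. Let $\Xi\in\mathsf T$ have mean zero and a smooth density with sufficiently small support. On $\mathcal P'$, define

$$F_1(\nu)=\mathbb EF_0(\nu+\Xi)+\frac1{|\mathcal A|}\sum_a\omega_a\ln\omega_a\in[-2,0].$$

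Fatou's lemma, applied to second differences, gives $\nabla^2F_1(\nu)\succeq\mathbb E[\mathsf G(\nu+\Xi)+I/|\mathcal A|]$.

Set $F(\mu)=\min\{F_1(\nu):\nu\in\mathcal P',\ \mathsf A\nu=\mu\}$. For $\mu\in\operatorname{ri}P_{\gamma/2}$, the entropy term makes the minimizer $\nu$ unique and interior. By the implicit function theorem, $F$ is smooth and $\nabla^2F(\mu)=\overline{\nabla^2F_1(\nu)}$. The map $\mathsf G\mapsto\overline{\mathsf G}$ is monotone and concave, so

$$\nabla^2F(\mu)\succeq\mathbb E\Big[\,\overline{\mathsf G(\nu+\Xi)+I/|\mathcal A|}\,\Big].$$

Since $\mu=\mathbb E\,\mathsf A(\nu+\Xi)$, the lemma follows from (Λ1), Jensen's inequality and (10). ∎

### Proof of Lemma 4

We average $F$ over small ellipsoids and glue the results, in the manner of Richberg (1968).

*Step 1: a barrier.* Let $\psi$ be an $n$-self-concordant barrier for $P_{\gamma/2}$ (Lee and Yue, 2021), and write $\|\xi\|_y=\|\xi\|_{\nabla^2\psi(y)}$. For $t=\|\mu-y\|_y$, we use three standard facts (Nesterov and Nemirovskii, 1994):

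- If $t<1$, then $\mu\in\operatorname{ri}P_{\gamma/2}$ and $\|\xi\|_y\le\|\xi\|_\mu/(1-t)$.
- We have $B_\psi(\mu,y)\ge t-\ln(1+t)\ge t^2/(2+2t)$.
- If $\mu\in\alpha y+(1-\alpha)P_{\gamma/2}$, then $\psi(\mu)\le\psi(y)+n\ln(1/\alpha)$.

Every $\mu\in P_\gamma$ equals $\mathsf A\nu$ for some $\nu$ with all $\omega_a\ge1/(4|\mathcal A|T)$. So the third fact applies with $\alpha=1/(4|\mathcal A|T)$ and any $y$. Hence $\psi$ has oscillation at most $D$ on $P_\gamma$.

*Step 2: gluing.* Let $s=1/(200D)$ and $f=F+\psi/D$. For $y\in P_\gamma$, let $\Xi_y$ be uniform on $\{\xi\in U_0:\|\xi\|_y\le1/2\}$, and put

$$\Phi_y(\mu)=\mathbb EF\big((1-s)\mu+s(y+\Xi_y)\big)+\frac{\psi(\mu)-B_\psi(\mu,y)}D.$$

The last term is affine in $\mu$, so $\Phi_y$ is convex. Convexity of $F$ gives

$$\Phi_y(y)\ge f(y),\qquad\Phi_y(\mu)\le f(\mu)+2s-B_\psi(\mu,y)/D. \tag{11}$$

By compactness, some finite set $\mathcal Y\subset P_\gamma$ satisfies $\max_{y\in\mathcal Y}\Phi_y\ge f-s$ on $P_\gamma$. With $R=\ln(2|\mathcal Y|)/s$, define

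$$\Phi_0=\frac1R\ln\sum_{y\in\mathcal Y}e^{R\Phi_y},\qquad\Phi=\Phi_0+\frac\psi D.$$

Then $f-s\le\Phi_0\le f+3s$ on $P_\gamma$, so $\Phi$ has oscillation at most $4+4s\le5$.

*Step 3: local curvature.* Fix $\mu\in P_\gamma$, and take weights $w_y\propto e^{R\Phi_y(\mu)}$ summing to one. Jensen's inequality gives

$$B_{\Phi_0}(\cdot,\mu)\ge\sum_yw_yB_{\Phi_y}(\cdot,\mu).$$

Call $y$ *near* if $\Phi_y(\mu)\ge\max_{y'}\Phi_{y'}(\mu)-s$. The near points have total weight at least $1/2$. By (11), they satisfy $B_\psi(\mu,y)\le4sD=1/50$, and hence $\|\mu-y\|_y<1/4$.

For near $y$, let $\mu_y=(1-s)\mu+sy$. Let $G_y$ be the average of $\nabla^2F$ over the $\|\cdot\|_y$-ball with center $\mu_y$ and radius $\frac s2(1-\frac1{2n})$. Lemma 3 and (Λ1) give $\Lambda(\mu_y,G_y)\le C\rho^2$. Since $2\mu-\mu_y=y+(1+s)(\mu-y)\in P$, property (Λ2) gives $\Lambda(\mu,G_y)\le C\rho^2$.

Let $r_0=s/(6n)$ and $\|\xi\|_\mu\le r_0$, so that $\|\xi\|_y\le s/(4n)$. The Hessian $\nabla^2\Phi_y(\mu+\xi)$ equals $(1-s)^2$ times the average of $\nabla^2F$ over the ball with center $\mu_y+(1-s)\xi$ and radius $s/2$. This ball contains the previous one and has at most twice its volume. Hence $\nabla^2\Phi_y(\mu+\xi)\succeq G_y/4$.

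Let $G$ be one eighth of the normalized $w$-average of $G_y$ over near $y$. Then

$$\Lambda(\mu,G)\le C\rho^2,\qquad B_{\Phi_0}(\mu+\xi,\mu)\ge\tfrac12\|\xi\|_G^2\quad\text{whenever }\|\xi\|_\mu\le r_0. \tag{12}$$

*Step 4: the design.* Put $H_\mu=G^+$, and let $p'$ attain $\Lambda(\mu,G)$ within a factor of two. Take a $\|\cdot\|_\mu$-orthonormal basis $(e_i)$ of $U_0$. Obtain $p''$ by choosing a uniform point among the $\mu\pm e_i\in P$ and then a random action with that mean. The distribution $p_\mu=(p'+p'')/2$ satisfies (2).

Choose $\tau=r_0/(4D\sqrt{2n})$. If $m\|v\|_{Q(p_\mu)}\le\tau$, then

$$\sum_i\langle v,e_i\rangle^2\le n\,\mathbb E_{p''}\langle v,a\rangle^2\le2nm^2\|v\|^2_{Q(p_\mu)}\le\Big(\frac{r_0}{4D}\Big)^2.$$

Let $\xi=\mu'-\mu$. If $\|\xi\|_\mu\le r_0$, then (3) follows from (12). Otherwise,

$$B_\Phi(\mu',\mu)\ge\frac{B_\psi(\mu',\mu)}D\ge\frac{r_0\|\xi\|_\mu}{4D}\ge|\langle v,\xi\rangle|,$$

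so the left side of (3) is nonpositive. ∎

## C DETAILS OF SECTION 4 (CONTEXTUAL SETTING)

From (5), Jensen's inequality and $aa^\top\preceq m^2\phi(a)\phi(a)^\top$, we have

$$Q_x\succeq\tfrac12Q(p_{\mu_t(x)}),\qquad Q_x\succeq\tfrac\gamma2Q_0,\qquad\sum_\pi q_t(\pi)\pi^\gamma(x)\pi^\gamma(x)^\top\preceq2m^2Q_x. \tag{13}$$

In particular, $\|u\|^2_{Q_x^{-1}}\le4m^2n/\gamma$ for all $u\in P$. The definition of $\kappa$ gives

$$\mathbb E[\mathbb 1_S(X)\kappa(X)]\le dn,\qquad\|\theta x\|^2_{Q_x}\le\kappa(x)\|\theta\|^2_{\Psi_t}\quad\text{for all }\theta. \tag{14}$$

**Proof of Lemma 5.** At irregular contexts $I-W_x=0$, so only regular ones matter. There, (2) and (13) show that $Q_x^{-1/2}H_xQ_x^{-1/2}$ has trace at most $C\rho^2$. Its eigenvalues after the first $r$ are at most $C\rho^2/r$. Therefore

$$\|(I-W_x)v\|_{Q_x}\le\|v\|_{Q_x},\qquad\|(I-W_x)v\|^2_{H_x}\le\frac{C\rho^2}r\|v\|^2_{Q_x}. \tag{15}$$

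*Magnitude.* We have $\Psi_t\succeq\frac\gamma2\Sigma_S\otimes Q_0$, so Lemma 2 gives $\|\widehat\theta_t\|^2_{\Psi_t}\le4n\lambda/\gamma$. Also $m^2\beta^2\le2/(dnT)$. By (13)–(15) and (4),

$$m^2\beta^2\|v_t(x)\|^2_{Q(p_{\mu_t(x)})}\le\frac2{dnT}\cdot2dn^2\cdot\frac{4n\lambda}\gamma\le\tau^2.$$

*Bias.* Let $R=\frac{\delta\gamma}2I\otimes Q_0\preceq\Psi_t$. Then $\mathbb E_t\widehat\theta_t=\theta_t-\Psi_t^{-1}R\theta_t$, and

$$\|\Psi_t^{-1}R\theta_t\|^2_{\Psi_t}\le\|\theta_t\|_R^2=\tfrac{\delta\gamma}2\,\mathbb E_X\|\theta_tX\|^2_{Q_0}\le\tfrac{\delta\gamma}2.$$

By Cauchy–Schwarz, (14) and (15), the bias is at most $\sqrt{4m^2n/\gamma}\,\sqrt{dn\delta\gamma/2}=m/T$.

*Variance.* Since $|y_t|\le1$, the second moment matrix of $\widehat\theta_t$ is at most $\Psi_t^{-1}$. Thus $\mathbb E_t\|\widehat\theta_tx\|^2_{Q_x}\le\kappa(x)$. Now apply (15) and (14). ∎

**Proof of Lemma 6.** Conditioning on $X_t$ and using the definition of $Q_x$, we find

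$$\mathbb E_t\widehat\ell_t(\pi)=\mathbb E_X\langle\pi^\gamma(X),W_X\theta_tX\rangle,\qquad\mathbb E_t\widehat\ell_t(\pi)^2\le\sigma_t(\pi)\le4m^2n/\gamma.$$

Clipping changes the mean by at most $\eta\sigma_t(\pi)$, which proves the bias bounds. By (4), $\eta^2\sigma_t(\pi)\le1$. Hence $|\eta\widetilde\ell_t|\le2$ and $\mathbb E_t\widetilde\ell_t^2\le2\sigma_t+2\eta^2\sigma_t^2\le4\sigma_t$.

By Lemma 2, (14) and Markov's inequality, $X$ is irregular with probability at most $2/n$. So $\mathbb E\operatorname{tr}E_X\le r+2$, and (13) gives $\langle q_t,\sigma_t\rangle\le2m^2(r+2)$. ∎

**Proof of Theorem 7.** Note that $\gamma T$ is bounded by a polynomial in $d,n,\ln|\mathcal A|$ and $\ln T$. If $\gamma>1/2$, the trivial bound $2mT\le4m\gamma T$ suffices.

Otherwise run Algorithm 1. The FTRL inequality (Lattimore and Szepesvári, 2020, Theorem 28.5) gives, for each $\pi\in\Pi$,

$$\sum_t\big(\langle q_t,g_t\rangle-g_t(\pi)\big)\le\frac b\eta+\frac5\beta+\sum_t\big(\langle q_t-q_{t+1},g_t\rangle-B_\varphi(q_{t+1},q_t)\big).$$

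Each summand on the right splits into two terms. By (3) and Lemma 5, the first satisfies

$$\frac1\beta\mathbb E_X\Big[\langle\beta v_t(X),\mu_t(X)-\mu_{t+1}(X)\rangle-B_\Phi(\mu_{t+1}(X),\mu_t(X))\Big]\le\frac\beta2\mathbb E_X\|v_t(X)\|^2_{H_X}.$$

Since $e^{-z}-1+z\le2z^2$ for $|z|\le2$, the second satisfies

$$\langle q_t-q_{t+1},\widetilde\ell_t\rangle-\frac1\eta\mathrm{KL}(q_{t+1}\|q_t)\le2\eta\sum_\pi q_t(\pi)\widetilde\ell_t(\pi)^2.$$

The learner's conditional expected loss is $\langle q_t,L_t\rangle$. Lemmas 5 and 6 give

$$L_t-2\eta\sigma_t-m/T\le\mathbb E_tg_t\le L_t+m/T.$$

Taking expectations and applying Lemmas 1, 5 and 6, we obtain

$$\mathcal R_T\le\frac b\eta+20\eta m^2(r+2)T+\frac5\beta+\frac{C\beta\rho^2dnT}r+2\gamma mT+4m.$$

By (4), the first four terms sum to

$$O\Big(m\sqrt{brT}+\bar\rho\sqrt{dnT/r}\Big)=O\Big(\sqrt{dnm\bar\rho T\ln T}\Big).\qquad∎$$

## D DETAILS OF SECTION 5 (LOWER BOUNDS)

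**Lemma 13.** *There is a constant $c_0>0$ with the following property. Suppose $0\notin\mathcal A$, and fix a learner. Consider two environments with loss vectors $\ell(X_t)+\zeta_t\mathbf 1$ and $\ell'(X_t)+\zeta_t\mathbf 1$, where the $\zeta_t$ are i.i.d. with density $\chi$. Let $\delta_t=\langle\phi(A_t),\ell'(X_t)-\ell(X_t)\rangle$. If $\mathbb E\sum_t\delta_t^2\le c_0$ in the first environment, then the two laws of the history are within total variation distance $1/4$.*

*Proof.* The Hellinger affinity between $\chi$ and its shift by $z$ is at least $1-\pi^2z^2/2$. Fix $u>0$. Define a third environment that follows the second while $\sum_{s\le t}\delta_s^2\le u$, and follows the first afterwards.

By backward induction, its affinity with the first environment is at least $1-\pi^2u/2$, so their distance is at most $\pi\sqrt u$. Its distance from the second is at most the probability that it switches, which is at most $c_0/u+\pi\sqrt u$. Choose $u$ and then $c_0$ small enough. ∎

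**Proof of Lemma 9.** Let $N'=N\lfloor d/2\rfloor$. Draw contexts uniformly from the $N'$ vectors $x_{g,i}=e_{2g-1}+ie_{2g}$, where $g\le d/2$ and $i\in[N]$. Put $\varepsilon=c_1m\sqrt{N'/T}$ with $144c_1^2=c_0/2$.

For an array of signs $\omega=(\omega_{g,i,j})$, let row $2g$ of $\Theta_t$ be $u_1$, and let row $2g-1$ be

$$u_0+\varepsilon\sum_{i,j}\omega_{g,i,j}f_{i,j}+\zeta_t\mathbf 1.$$

The assumption on $T$ ensures

$$\frac{\varepsilon Nk}\Delta\le\frac\Delta{4m},\qquad\frac{8\varepsilon^3kT}{\Delta^3}\le\frac{c_0}2,\qquad T\ge16N'.$$

In particular, the losses are admissible.

At context $x_{g,i}$, call an action *stray* if it lies outside $\mathcal C_i$. A stray action has expected regret at least $\Delta/2\ge\varepsilon k$. The action $a_{i,s}$ has regret $\varepsilon$ for each *wrong* bit, meaning each $j$ with $s_j\ne\mathbb 1[\omega_{g,i,j}=-1]$. Let $T^\omega_{g,i,j}$ count the rounds at $x_{g,i}$ in which the action is stray or bit $j$ is wrong. Then

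$$\mathcal R_T\ge\varepsilon\sum_{g,i,j}\mathbb E_\omega T^\omega_{g,i,j}. \tag{16}$$

We may assume $\mathcal R_T\le\varepsilon kT$ for every $\omega$, since otherwise we are done. The expected number of stray rounds is then at most $2\varepsilon kT/\Delta$.

Obtain $\omega'$ by flipping $\omega_{g,i,j}$. This shifts the feedback by at most $2\varepsilon/\Delta$ in stray rounds, by at most $12\varepsilon/m$ in other rounds at $x_{g,i}$, and by zero in all remaining rounds. Thus

$$\mathbb E_\omega\sum_t\delta_t^2\le\frac{8\varepsilon^3kT}{\Delta^3}+\frac{144\varepsilon^2T}{m^2N'}\le c_0.$$

By Chebyshev's inequality, $x_{g,i}$ appears at least $T/(2N')$ times with probability at least $3/4$. Each appearance is counted by $T^\omega_{g,i,j}$ or by $T^{\omega'}_{g,i,j}$. Lemma 13 therefore gives

$$\mathbb P_\omega\Big(T^\omega_{g,i,j}\ge\frac T{4N'}\Big)+\mathbb P_{\omega'}\Big(T^{\omega'}_{g,i,j}\ge\frac T{4N'}\Big)\ge\frac12.$$

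Averaging (16) over $\omega$ yields regret at least $\varepsilon kT/16\ge cmk\sqrt{dNT}$. ∎

**Proof of Lemma 10.** Let the learner replace $y_t$ by a random sign $Y_t$ with mean $y_t$. Replacing $\ell_t$ by a random vertex of $[-1,1]^K$ with mean $\ell_t$ then changes neither the law of the learner's history nor the expected regret.

It therefore suffices to consider the finite game in which the opponent chooses $a^*$ and a rule mapping past actions to vertices. By von Neumann's theorem, we may assume that the learner knows the opponent's mixed strategy.

In round $t$, let $\nu$ be the posterior of $a^*$, and draw $A_t$ from the corresponding $p$. Condition on the learner's history and put $\bar\ell=\mathbb E\ell_t$. Since $p$ and $\nu$ have the same mean, the expected regret of the round is

$$-\mathbb E\big\langle\xi_1,\mathbb E[\ell_t|Z]-\bar\ell\big\rangle-\mathbb E\big\langle\xi_2,\mathbb E[\ell_t|a^*]-\bar\ell\big\rangle.$$

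Pinsker's inequality gives $\mathbb E\|\mathbb E[\ell_t|Z]-\bar\ell\|^2_{Q(p)}\le2I(Z;A_t,Y_t)$, and the same holds with $a^*$ in place of $Z$. Both $\xi_l$ lie in the range of $Q(p)$, because $p\ge\nu/2$. By Cauchy–Schwarz, the regret of the round is at most

$$\sqrt{2V_1I(Z;A_t,Y_t)}+\sqrt{2V_2I(a^*;A_t,Y_t)}.$$

Sum over $t$, using Cauchy–Schwarz and the chain rule for mutual information. ∎

### Proof of Theorem 8

If $p\ge\nu/2$, then $\mathbb E\xi_l\xi_l^\top\preceq\mathbb Ea^*a^{*\top}\preceq2m^2Q(p)$. Suppose also that $\xi_l$ lies in a space of dimension $n_2$, and that $\mathbb E\langle\xi_l,v\rangle^2\le R\|v\|^2_{Q(p)}$ for all $v$ in a subspace of codimension at most $n_1$. The Courant–Fischer theorem then gives

$$\mathbb E\|\xi_l\|^2_{Q(p)^+}\le2m^2n_1+Rn_2. \tag{17}$$

In all three cases, put $\alpha=\nu(\bigcup_i\mathcal C_i)$ and $w_i=\nu(\mathcal C_i)/\alpha$. Terms multiplied by $\alpha$ are omitted when $\alpha=0$.

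**Cases (a) and (b): contextual regret.** Let $L$ be the rank of $h_1,\dots,h_N$. Thus $L=N$ in (a) and $L\le3$ in (b). We have $k+1\le M\le m\le3M$, cube actions have size at least $M/2$, and $Nk\le n\le N(k+2)$.

Let $\Delta=1/(16N^2)$. We choose $u_0,u_1$ so that

$$\langle h_j,u_0+iu_1\rangle=\langle b_{j,s},u_0+iu_1\rangle=\Delta(j^2-2ij).$$

To do so, put this value on the first coordinate of block $j$. In (a), also put it on one coordinate of $h_j$. In (b), put $-4\Delta Ni$ on one coordinate of the second heavy group and $2\Delta N^2$ on one coordinate of the third.

An action built from indices $j,j'$ has loss $\Delta[(j-i)^2+(j'-i)^2-2i^2]$, and $j=j'$ occurs only in cubes. So Lemma 9 applies, with coordinate vectors as the $f_{i,j}$.

**Cases (a) and (b): context-free regret.** Give each cube one label, each heavy action its own label, and all light actions one common label. Then $\ln|\mathcal Z|=O(\ln N)$ and $\ln|\mathcal A|=O(k+\ln N)$.

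Define $p$ as follows. Draw $a\sim\nu$. If $a$ lies in a cube, independently draw $a'$ from $\nu$ conditioned on the union of the cubes. If the two cubes differ, replace $a$ by each of the two actions on the right of (7) with probability $1/4$. By (7) and the symmetry between $a$ and $a'$, this preserves the mean. Also $p\ge\nu/2$.

Fix $v$. Let $z_i$ and $\varsigma_i$ be the mean and variance of $\langle a^*-h_i,v\rangle$ given $a^*\in\mathcal C_i$. Let $\Gamma=\mathbb E[\langle a^*,v\rangle^2\,\mathbb 1(a^*\text{ is light})]$. Light actions have size at most $4k$, so

$$64k^2\|v\|^2_{Q(p)}\ge\Gamma+\alpha\sum_{i\ne j}w_iw_j\big[(z_i+z_j)^2+\varsigma_i+\varsigma_j\big]. \tag{18}$$

Let $\mathcal I=\{i:w_i>1/4\}$, which has at most three elements.

For $\xi_1$, suppose that $v$ is orthogonal to every $h_i$ and that $z_i=0$ for $i\in\mathcal I$. These are at most $L+3$ linear conditions. Then

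$$\sum_{i\ne j}w_iw_j(z_i+z_j)^2\ge\sum_i2w_i(1-2w_i)z_i^2\ge\sum_iw_iz_i^2.$$

So (18) gives $\mathbb E\langle\xi_1,v\rangle^2\le\Gamma+\alpha\sum_iw_iz_i^2\le64k^2\|v\|^2_{Q(p)}$. The vector $\xi_1$ lies in a space of dimension at most $N+L+1$.

For $\xi_2$, suppose instead that $v$ vanishes on the last $k$ coordinates of each block in $\mathcal I$. These are at most $3k$ conditions. Then $\sum_i2w_i(1-w_i)\varsigma_i\ge\sum_iw_i\varsigma_i$, so (18) gives $\mathbb E\langle\xi_2,v\rangle^2\le\Gamma+\alpha\sum_iw_i\varsigma_i\le64k^2\|v\|^2_{Q(p)}$. The vector $\xi_2$ lies in a space of dimension at most $N(k+1)$.

Since $k^2N\le m^2$, inequality (17) gives $V_1=O(m^2L)$ and $V_2=O(m^2k)$. Lemma 10 yields

$$\rho\le Cm\Big(\sqrt{L\ln N}+\sqrt{k(k+\ln N)}\Big),$$

which proves (a) and (b).

**Case (c): contextual regret.** Start with points in $\mathbb R^2\times\mathbb R^{Nk}$, where the second factor has $N$ blocks of length $k$. Write $s^{(i)}$ for the vector equal to $s$ on block $i$ and zero elsewhere. Take the cubes

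$$\mathcal C_i=\Big\{\Big(i,\,i^2,\,\frac{s^{(i)}}{2Nk}\Big):s\in\{0,1\}^k\Big\}$$

and the *probes* $(t,t^2,\pm e_l)$, for $t\in\{\frac12,\frac32,\dots,N+\frac12\}$ and $l\in[Nk]$.

With $R=(N+1)^2$, map each point $y$ to the action $\frac12(\mathbf 1+y/R,\mathbf 1-y/R)$. All actions have size $m=Nk+2$, and $n=Nk+3$. The loss vector $R(g,-g)$ realizes the linear function $\langle g,y\rangle$.

The function $y_2-2iy_1$ is minimized exactly on $\mathcal C_i$, with gap $1/4$. A small multiple of it satisfies condition (i) of Lemma 9. Multiples of the last $Nk$ coordinate functions satisfy (ii). Here $1/\Delta$ is polynomial in $Nk$, so the lower bound follows.

**Case (c): context-free regret.** Give each cube and each probe its own label. Then $\ln|\mathcal Z|=O(\ln n)$ and $\ln|\mathcal A|=O(k+\ln n)$.

Draw $a,a'$ as before. If they lie in different cubes $i$ and $j$, then with probability $1/2$ replace $a$ by a random probe with mean $(a+a')/2$. The probe has two independent parts:

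- Choose a half-integer $t$ with mean $(i+j)/2$ and variance $(i-j)^2/4$. This is possible because every variance from $1/4$ to $(|i-j|+1)^2/4$ is attainable with this mean.
- The required mean $\bar y$ of the last $Nk$ coordinates is nonnegative, with $\|\bar y\|_1\le1/2$. Choose $e_l$ with probability $\bar y_l$. With the remaining probability, choose uniformly among all $\pm e_l$.

Again $p\ge\nu/2$ and the mean is preserved, so $V_1\le2m^2n$.

For a loss vector $v$, let $v'\in\mathbb R^{Nk}$ be the coefficients of the last $Nk$ coordinates in the affine function $y\mapsto\langle a(y),v\rangle$. The uniform part of the probes gives

$$m^2\|v\|^2_{Q(p)}\ge\alpha\Big(1-\sum_iw_i^2\Big)\frac{\|v'\|_2^2}{4Nk}.$$

If $v'$ vanishes on a block of largest weight $w_i$, then

$$\mathbb E\langle\xi_2,v\rangle^2\le\alpha\Big(1-\max_iw_i\Big)\frac{\|v'\|_2^2}{4N^2k}\le\frac{m^2}N\|v\|^2_{Q(p)}.$$

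Apply (17) with $n_1=k$ and $n_2=Nk$ to get $V_2\le3m^2k$. Lemma 10 gives $\rho\le Cm(k+\sqrt{n\ln n})$. ∎

**Proof of Lemma 11.** If some action has size below $m/2$, one round with loss $\pm\mathbf 1$ shows that $\rho\ge m/4$. So assume all sizes are at least $m/2$.

Fix a learner and a large horizon $T$, and run the learner against the losses $\zeta_t\mathbf 1$. On $U$, define

$$Y=\frac1T\,\mathbb E\sum_tA_tA_t^\top+\frac1{|\mathcal A|}\sum_aaa^\top.$$

Since $\operatorname{tr}(Y^{-1}Y)=n$, some action $a^*$ has $\|a^*\|^2_{Y^{-1}}\ge n/2$. Put

$$\varepsilon=\frac m2\sqrt{\frac{c_0}T},\qquad u=-\varepsilon\,\frac{Y^{-1}a^*}{\|a^*\|_{Y^{-1}}}.$$

The second term of $Y$ does not depend on $T$ or on the learner, so $u+\zeta_t\mathbf 1$ is admissible for large $T$. We have $\langle a^*,u\rangle\le-\varepsilon\sqrt{n/2}$, and $\mathbb E\sum_t\langle A_t,u\rangle^2\le\varepsilon^2T$ under the original losses.

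By Markov's inequality and Lemma 13, the event $\sum_t\langle A_t,u\rangle^2\le4\varepsilon^2T$ has probability at least $1/2$ under the losses $u+\zeta_t\mathbf 1$. On this event, $\sum_t\langle A_t,u\rangle\ge-2\varepsilon T$. The gap to the best action for $u$ is always nonnegative. Hence the regret is at least

$$\tfrac12\varepsilon T\big(\sqrt{n/2}-2\big)\ge cm\sqrt{nT}.\qquad∎$$
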